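# A Primal-Dual Corrector Interior Point Algorithm Can Fail on Every Linear Program with a Curved Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartis found a linear program in three variables on which the Primal-Dual Corrector (PDC) algorithm, a relative of Mehrotra's method, fails for every choice of stepsizes. We ask which linear programs admit such a failure, and find that nearly all do. Assume strict feasibility, and centring parameters bounded away from zero. If the central path is not straight, then there is a nonempty open set of strictly feasible starting points from which no choice of stepsizes ever reduces the duality gap by more than one per cent. For problems without repeated constraints, there is such a set unless the corrector vanishes identically. The same set defeats any number of further correctors, and also Mehrotra's method if it makes two or more corrections on each iteration. Moreover, failure is typical in a natural random model. Take any constraint matrix whose leverage scores are bounded away from zero and one, and generate the problem around a uniformly random starting point. Then the PDC algorithm fails from that point, for all stepsizes, with probability tending to one as the dimension grows.

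## 1 Introduction

Most interior point codes for Linear Programming (LP) use each matrix factorization more than once, adding one or several *correctors* to a Newton direction. The best known scheme is Mehrotra's Predictor-Corrector (MPC) algorithm [7]. Carpenter, Lustig, Mulvey and Shanno [1] studied the effect of repeating its correction, and Tapia, Zhang, Saltzman and Weiser [10] related these schemes to composite Newton methods.

Correctors can do harm. Salahi, Peng and Terlaky [9] gave an example on which a Mehrotra-type method needs small steps to stay in a neighbourhood of the central path. Colombo and Gondzio [5] discussed occasional failures of second-order correctors and proposed a remedy. The strongest negative result that we know is due to Cartis [2]. Her Primal-Dual Corrector (PDC) algorithm adds one composite Newton corrector to the usual path-following direction. She proved that on the problem

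$$\min\ x_1+\alpha x_2\quad\text{subject to}\quad x_2+x_3=2,\quad x\ge 0\qquad(\alpha>0),\tag{1.1}$$

there are starting points from which no stepsizes lead to the solution. Her proof uses closed formulae for the directions on (1.1). She also reports that the algorithm solved most of the other instances she tried.

This leaves open whether (1.1) is exceptional. *On which LP problems can the PDC algorithm fail regardless of its stepsizes?* We obtain the following answers for strictly feasible problems, in exact arithmetic.

- With centring parameters bounded away from zero, it fails from an open set of starting points on **every** problem whose central path is not straight. Among problems without repeated constraints, the only exceptions are those on which the corrector is identically zero (Theorem 3.1).
- The same holds for composite Newton directions of every level, and for Mehrotra's direction with two or more corrections. On generic problems with $m$ equations, $n$ variables and $2\le m\le n-2$, it also holds with Mehrotra's adaptive centring parameter (Theorem 3.2).
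- For every matrix with leverage scores bounded away from zero and one, the PDC algorithm fails with probability $1-o(1)$ when the problem is generated around a uniformly random starting point (Theorem 3.6).

We take from [2] the idea of a region that is invariant under all stepsizes. What is new is a general source of such regions. They surround the feasible points at which one variable and its own dual slack are both zero while everything else is positive. A count of facets shows that such points nearly always exist. We do not prove that the MPC algorithm with its single corrector fails.

Section 2 defines the algorithms. Section 3.1 treats a given problem and Section 3.2 the random model. Section 4 discusses damping and the MPC algorithm. The main estimate is proved in the Appendix.

## 2 The corrector algorithms

**The problems.** We consider the pair

$$\min\ c^\top x\quad\text{subject to}\quad Ax=b,\ x\ge0,\tag{P}$$

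$$\max\ b^\top y\quad\text{subject to}\quad A^\top y+s=c,\ s\ge0.\tag{D}$$

Throughout, $A\in\mathbb R^{m\times n}$ has full row rank and there is a feasible point with $x>0$ and $s>0$. Since $s$ determines $y$, we write points as $w=(x,s)$. Let $L:=\ker A$. The feasible sets $\mathcal P$ of $x$ and $\mathcal D$ of $s$ are the nonnegative parts of translates of $L$ and $L^\perp$. The set of strictly feasible points is $\mathcal F^\circ$.

Products, quotients and powers of vectors are componentwise. We write $e$ for the vector of ones, $e_j$ for the unit vectors, and $\|\cdot\|$ for the Euclidean and spectral norms.

The central path consists of the unique solutions in $\mathcal F^\circ$ of $xs=\mu e$, $\mu>0$ [11]. It is *curved* if it is not contained in a line. We call $L$ a *coordinate subspace* if it is spanned by some of the $e_j$.

The problem has a *repeated constraint* if, for some $j\ne l$ and $\lambda>0$, the variable $x_j$ is nonconstant on $\mathcal P$ and $x_l=\lambda x_j$ there, or if the same holds for $s_j,s_l$ on $\mathcal D$.

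**The directions.** At $w\in\mathcal F^\circ$, let $D(r)=(dx,ds)$ be the unique solution of

$$dx\in L,\qquad ds\in L^\perp,\qquad s\,dx+x\,ds=r.\tag{2.1}$$

Given a *target* $t>0$ and a weight vector $\omega>0$, define

$$r^{N}:=t\omega-xs,\qquad C(r):=r^N-dx\,ds,\quad\text{where }(dx,ds)=D(r).\tag{2.2}$$

The algorithms use $\omega=e$ and $t=\sigma\mu$, where $\mu:=x^\top s/n$ and $\sigma$ is the centring parameter. Other weights occur only in proofs.

The usual Newton direction is $D(r^N)$. The affine-scaling direction is $(dx^a,ds^a):=D(-xs)$. Each application of $C$ makes one more correction with the same matrix. We consider two families:

$$\text{composite Newton directions:}\qquad D(C^\ell(r^N)),\quad \ell\ge1,\tag{2.3}$$

$$\text{repeated Mehrotra directions:}\qquad D(C^\ell(-xs)),\quad \ell\ge2.\tag{2.4}$$

The PDC direction of [2] is (2.3) with $\ell=1$. The MPC direction is the case $\ell=1$ excluded from (2.4).

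**A run** starts from $w^0\in\mathcal F^\circ$ and repeats the following steps for $k\ge0$.

*Step 1:* Choose $\sigma^k$, and a direction $(dx,ds)$ at $w^k$ from (2.3) or (2.4).

*Step 2:* Choose any $\theta_p^k,\theta_d^k\ge0$ such that $x^{k+1}:=x^k+\theta_p^k\,dx>0$ and $s^{k+1}:=s^k+\theta_d^k\,ds>0$. ◇

All choices, including $\ell$, may change from one iteration to the next. Runs are invariant under the scalings $(x_j,s_j)\mapsto(\lambda x_j,s_j/\lambda)$, $\lambda>0$, of the problem.

**Mehrotra's rule.** Let $\theta_p^a,\theta_d^a$ be the largest numbers in $[0,1]$ for which $x^a:=x+\theta_p^a dx^a$ and $s^a:=s+\theta_d^a ds^a$ are nonnegative. The rule sets $\sigma:=(\mu^a/\mu)^3$, where $\mu^a:=(x^a)^\top s^a/n$ [7, 11].

We record three facts. Put $p^a:=-(s/x)^{1/2}dx^a$, $q^a:=-(x/s)^{1/2}ds^a$, $\alpha_p:=1-\theta_p^a$ and $\alpha_d:=1-\theta_d^a$. The vectors $p^a,q^a$ are orthogonal and have sum $(xs)^{1/2}$. This gives the standard bounds (cf. [8, 9])

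$$dx^a ds^a\le \tfrac14xs,\qquad \|dx^ads^a\|_1\le\tfrac12x^\top s.\tag{2.5}$$

Furthermore,

$$0\le x^as^a=(q^a+\alpha_pp^a)(p^a+\alpha_dq^a)=(1+\alpha_p\alpha_d)\,p^aq^a+\alpha_p(p^a)^2+\alpha_d(q^a)^2.$$

Summing over all indices, and then over those with $p_j^aq_j^a<0$, we obtain

$$n\mu^a=\alpha_p\|p^a\|^2+\alpha_d\|q^a\|^2\ \ge\ \tfrac12\|dx^ads^a\|_1.\tag{2.6}$$

In particular, the rule gives $\sigma\le1$.

## 3 The extent of the failure

### 3.1 Failure on a given problem

**Theorem 3.1** *Suppose that at least one of the following holds:*

(i) *the problem has no repeated constraint, and $L$ is not a coordinate subspace;*

(ii) *the central path is curved.*

*Then for all $\sigma_-,\eta\in(0,1)$ there is a nonempty, relatively open set $U\subset\mathcal F^\circ$ such that every run with $w^0\in U$ and all $\sigma^k\in[\sigma_-,1]$ satisfies*

$$(x^k)^\top s^k\ge(1-\eta)\,(x^0)^\top s^0\quad\text{for all }k\ge0.\tag{3.1}$$

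*Conversely, if $L$ is a coordinate subspace, then all correctors vanish. In that case, from every starting point and for all $\sigma^k>0$, unit steps are admissible and multiply the duality gap by $\sigma^k$.*

Mehrotra's rule has no built-in lower bound on $\sigma^k$. The next result covers it on generic problems.

**Theorem 3.2** *Let $2\le m\le n-2$, let every $m$ columns of $A$ be linearly independent, and let* (P) *and* (D) *have unique solutions. Then for each $\eta\in(0,1)$ there is a nonempty, relatively open set $U\subset\mathcal F^\circ$ such that* (3.1) *holds for every run that starts in $U$ and uses Mehrotra's rule.*

Call a feasible point $\bar w$ a *double zero* if $\bar x_i=\bar s_i=0$ for one index $i$ and its other $2n-2$ components are positive. We show first that double zeros exist, and then that runs cannot leave their vicinity. The first lemma is elementary, in the spirit of the classical results that link the shapes of primal and dual polyhedra [4].

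**Lemma 3.3** *Under condition* (i)*, there is an index $i$ such that $x_i=0$ defines a facet of $\mathcal P$ and $s_i=0$ defines a facet of $\mathcal D$. Every pair of relative interior points of these facets is a double zero.*

*Proof.* Let $F_p$ and $F_d$ be the sets of indices that define facets of $\mathcal P$ and $\mathcal D$. Suppose that $x_l$ vanishes at a relative interior point of the facet $x_j=0$. Then it vanishes on the whole facet, so it is a positive multiple of $x_j$ on $\mathcal P$. As no constraint is repeated, $l=j$. The same argument applies to $\mathcal D$, which proves the second assertion.

The inequalities indexed by $F_p$ describe $\mathcal P$ within its affine hull. Hence any $p\in L$ with $p_{F_p}\ge0$ is a recession direction, and so satisfies $p\ge0$. Applying this to $\pm p$ shows that $p\mapsto p_{F_p}$ is injective on $L$. Thus $|F_p|\ge\dim L$, and likewise $|F_d|\ge\dim L^\perp$.

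Suppose that $F_p$ and $F_d$ are disjoint. Then they partition the indices, and both restriction maps are bijective. For $j\in F_p$, take $p^j\in L$ that agrees with $e_j$ on $F_p$. For $l\in F_d$, take $q^l\in L^\perp$ that agrees with $e_l$ on $F_d$. These vectors are nonnegative, and

$$0=(p^j)^\top q^l=p^j_l+q^l_j .$$

Hence $p^j_l=0$ for all $l\in F_d$, that is, $p^j=e_j$. So $L$ is a coordinate subspace, a contradiction. □

We state the invariance result for several small pairs $(x_j,s_j)$, as Section 3.2 requires. In the present section the set $I$ below will be a singleton.

Partition the indices into nonempty sets $I$ and $J$ such that $\{p_I:p\in L\}=\mathbb R^I$. Put

$$v:=(x_Js_J)^{1/2},\qquad W:=\operatorname{diag}(s_J/x_J),\qquad L_u:=\{W^{1/2}p_J:\ p\in L,\ p_I=u\}\quad(u\in\mathbb R^I).$$

Let $P$ be the orthogonal projection onto the subspace $L_0$. Let $Bu$ be the shortest vector of $L_u$, and let $H:=B^\top B$. The matrices $P,B,H$ are continuous functions of $(x_J,s_J)>0$ alone, and $PB=0$.

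For $(dx,ds)=D(r)$, write

$$\xi:=v\,dx_J/x_J,\qquad \zeta:=v\,ds_J/s_J,\qquad \tilde r:=r_J/v.$$

Then $\xi+\zeta=\tilde r$ and $\xi\in L_{dx_I}$. Also $ds\in L^\perp$ gives $P\zeta=0$ and $ds_I=-B^\top\zeta$. Therefore

$$\xi=B\,dx_I+P\tilde r,\qquad \zeta=-B\,dx_I+(\mathrm{Id}-P)\tilde r,\qquad ds_I=H\,dx_I-B^\top\tilde r.\tag{3.2}$$

Finally, put $\rho_j:=x_j+s_j$ for $j\in I$. A superscript $0$ denotes a value at $w^0$.

**Lemma 3.4** *Let $0<\varepsilon\le1/100$, $K\ge1$, $\beta:=\varepsilon/(100K)$, $0<t_-\le t_+$ and $\omega_I=e$. Let $w^0\in\mathcal F^\circ$, $i\in I$ and $\rho_*:=\rho_i^0$. Put*

$$\Gamma:=t_+\|\omega_J/v^0\|+\|v^0\|,\qquad \Gamma_B:=t_+\|(B^0)^\top(\omega_J/v^0)\|+\|(B^0)^\top v^0\|,$$

*and assume that*

(T1) $\|H^0-\mathrm{Id}\|\le\beta$;

(T2) $\rho_j^0\ge(1+20\varepsilon)\rho_*$ *for* $j\in I\setminus\{i\}$*, and* $\|\rho_*/\rho_I^0\|\le K$;

(T3) $(x_j^0+2\rho_*)(s_j^0+2\rho_*)\le\varepsilon t_-$ *for* $j\in I$;

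(T4) $1000K^2\rho_*\le\varepsilon v_j^0$ *for* $j\in J$;

(T5) $\rho_*\Gamma\le Kt_-$ *and* $5\rho_*\Gamma_B\le\varepsilon t_-$.

*Let $\mathcal T$ be the set of $w\in\mathcal F^\circ$ that satisfy*

$$|x_j-x_j^0|\le(1+3\varepsilon)(x_i^0-x_i)\quad(j\in I),\qquad \Big|\frac{x_j}{x_j^0}-1\Big|\le\beta\,\frac{x_i^0-x_i}{\rho_*}\quad(j\in J),\tag{3.3}$$

*and the same inequalities for $s$. At a point $w\in\mathcal T$, with a target $t\in[t_-,t_+]$, call a vector $r$* dominated *if $M:=r_i/\rho_i$ satisfies*

$$|M|\ge\frac{0.9\,t}{\rho_*},\quad \|r_I\|_\infty\le(1+10\varepsilon)|r_i|,\quad \|\tilde r\|\le2K|M|,\quad \|B^\top\tilde r\|\le\frac\varepsilon2|M|.\tag{3.4}$$

*Then the following hold.*

(a) *$r^N$ is dominated.*

(b) *If $r$ is dominated, then $C(r)$ is dominated and $C(r)_i<0$.*

(c) *If $r$ is dominated and $r_i<0$, then all steps $\theta_p,\theta_d\ge0$ along $D(r)$ that preserve positivity end in $\mathcal T$.*

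*Proof.* This is given in Appendix A. □

Note that $w^0\in\mathcal T$. By (a)–(c), no step along a direction (2.3) with a target in $[t_-,t_+]$ leaves $\mathcal T$. On $\mathcal T$, the components indexed by $J$ differ from their initial values by a relative amount of at most $\beta$. Those indexed by $I$ differ by at most $2\rho_*$.

**Lemma 3.5** *Let $\bar w$ be a double zero, $\omega>0$ and $0<t_-\le t_+$. Every neighbourhood $V$ of $\bar w$ contains an open neighbourhood $V'$ with the following property. If $w^0\in V'\cap\mathcal F^\circ$ and the first $k$ targets of a run lie in $[t_-,t_+]$, then $w^k\in V$.*

*Proof.* Take $I=\{i\}$, where $\bar x_i=\bar s_i=0$. Rescale $\omega$ and the targets so that $\omega_i=1$.

Subtracting $\bar w$ from a strictly feasible point gives $p\in L$ and $q\in L^\perp$ with $p_i,q_i>0$. The first shows that the scalar $H$ is defined. The second shows that $e_i\notin L$, so $H>0$. Scale the $i$th pair so that $H=1$ at $\bar w$.

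Let $K=1$ and fix a small $\varepsilon$. As $w^0\to\bar w$, we have $\rho_*\to0$ and $H^0\to1$, while $v^0$ has a positive limit and $\Gamma,\Gamma_B$ stay bounded. Thus (T1)–(T5) hold for $w^0$ near $\bar w$. If $\varepsilon$ is small enough, then also $\mathcal T\subset V$ for such $w^0$. This settles the directions (2.3).

For (2.4), it suffices by (b) and (c) to show that $r:=C(-xs)$ is dominated throughout $\mathcal T$. By (2.5) and (T3),

$$r_i\ge t-\tfrac54x_is_i\ge0.9\,t.$$

Hence $M\ge0.9t/\rho_*$, which tends to infinity uniformly as $w^0\to\bar w$. By (2.5) again, $\|\tilde r\|$ stays uniformly bounded, as does $\|B\|$. So (3.4) holds when $w^0$ is close enough to $\bar w$. □

**Proof of Theorem 3.1.** Assume (i). Lemma 3.3 provides a double zero $\bar w$. Its gap $g:=\bar x^\top\bar s$ is positive, because (i) forces at least two variables. Let

$$V:=\{w:|x^\top s-g|<\eta g/2\},\qquad t_-:=\sigma_-g/(2n),\qquad t_+:=2g/n.$$

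At any iterate in $V$, the target $\sigma^k\mu^k$ lies in $[t_-,t_+]$. By Lemma 3.5 and induction, runs from $U:=V'\cap\mathcal F^\circ$ stay in $V$, which gives (3.1). The set $U$ is nonempty because $\mathcal F^\circ$ is dense in the feasible set. This argument is valid for any weights $\omega$, and with any fixed positive divisor in place of $n$ in the definition of $\mu$.

Now assume (ii). We merge repeated constraints one at a time, keeping track of weights, which start as $\omega=e$. By symmetry and scaling, it suffices to describe the case in which $x_l=x_j$ on $\mathcal P$. Then $e_j-e_l\in L^\perp$. Delete the index $l$, leave the indices other than $j$ unchanged, and put

$$x_j':=x_j,\qquad s_j':=s_j+s_l,\qquad \omega_j':=\omega_j+\omega_l,\qquad r_j':=r_j+r_l.\tag{3.5}$$

The images of $L$ and $L^\perp$ are orthogonal and have dimensions $\dim L$ and $\dim L^\perp-1$. They are therefore orthogonal complements, and the images of $\mathcal P$ and $\mathcal D$ form a primal-dual pair with one variable fewer. The map $w\mapsto w'$ takes $\mathcal F^\circ$ onto the new strictly feasible set, since every splitting of $s_j'$ into two positive parts is feasible.

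We have $x_j=x_l$ and $dx_j=dx_l$. Thus the components $j$ and $l$ simply add under (3.5) in each of the vectors

$$xs,\qquad s\,dx+x\,ds,\qquad dx\,ds.$$

Hence (3.5) commutes with $D$ and $C$ and preserves the duality gap. It maps each run to a run of the smaller problem with the same targets and stepsizes.

After finitely many mergers no constraint is repeated. Suppose that the final subspace is a coordinate subspace. Then one member of every pair $x_j',s_j'$ is constant and the other is a free nonnegative variable. So the solution of $x's'=\mu\omega'$ is affine in $\mu$. Undo each merger by splitting the summed variable in the ratio $\omega_j:\omega_l$. This is a linear operation, and it leads to a strictly feasible solution of $xs=\mu e$ that is affine in $\mu$. This contradicts (ii).

The final problem therefore satisfies (i). Apply the first paragraph to it, with its weights and the original divisor $n$. The preimage in $\mathcal F^\circ$ of the resulting set is the required $U$.

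Conversely, if $L$ is a coordinate subspace, then $dx\,ds=0$ in (2.1), so $C(r)=r^N$ for all $r$. A unit step leaves one member of each pair unchanged and makes their product $\sigma\mu>0$. □

**Proof of Theorem 3.2.** Nonzero vectors of $L$ have at least $m+1\ge3$ nonzero components, and those of $L^\perp$ have at least $n-m+1\ge3$. Hence (i) holds.

Take $i$ from Lemma 3.3 and any $j\ne i$. The variable $x_j$ is nonconstant on the facet $x_i=0$, since otherwise $L^\perp$ would contain a vector $e_j-\lambda e_i$. Similarly $s_j$ is nonconstant on the facet $s_i=0$. So we can choose the double zero with $\bar x_j\ne x_j^*$ and $\bar s_j\ne s_j^*$, where $w^*$ is the solution. Since $x_j^*s_j^*=0$,

$$x_j^*/\bar x_j+s_j^*/\bar s_j\ne1.\tag{3.6}$$

Suppose that $\mu^a\to0$ along a sequence of strictly feasible points tending to $\bar w$. Feasible points with bounded gap form a bounded set [11, Chapter 2], so $(x^a,s^a)\to w^*$. By (2.6), $\alpha_pp^a\to0$ and $\alpha_dq^a\to0$. Therefore

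$$\frac{x_j^a}{x_j}+\frac{s_j^a}{s_j}=1+\frac{\alpha_pp_j^a+\alpha_dq_j^a}{\sqrt{x_js_j}}\to1,$$

contrary to (3.6). Thus Mehrotra's $\sigma$ is at least some $\sigma_->0$ on the strictly feasible part of a neighbourhood of $\bar w$. Repeat the first paragraph of the previous proof, with $V$ intersected with that neighbourhood. □

**Example.** Problem (1.1) has the double zeros $\bar x=(x_1,2,0)$, $\bar s=(1,\alpha,0)$, with $x_1>0$. For $\alpha=8$ and $I=\{3\}$, we have $H=4$ there. To leading order, (3.2) gives the third primal components of the Newton direction and of the corrector as

$$\frac{t}{s_3+4x_3}\qquad\text{and}\qquad-\frac{4t^2}{(s_3+4x_3)^3}.$$

In the last row of Table 1 of [2], $t\approx0.7999$ and $x_3=3.125\cdot10^{-11}$, and the stepsize rule used there gives $s_3=6.25\cdot10^{-11}$. The two expressions evaluate to $4.27\cdot10^{9}$ and $-3.88\cdot10^{29}$, in agreement with the tabulated values. ◇

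### 3.2 Failure from a random starting point

The sets $U$ above might be very small. We now show that in high dimension failure is the rule for a familiar way of generating test problems: draw positive vectors $x^0$ and $s^0$, and choose $b$ and $c$ to make them feasible.

The *leverage scores* of $A$ are the diagonal entries of $A^\top(AA^\top)^{-1}A$.

**Theorem 3.6** *For each $\kappa\in(0,1/2]$ there is $n_0$ such that the following holds for all $n\ge n_0$. Let $A$ be any matrix of full row rank with $n$ columns and all leverage scores in $[\kappa,1-\kappa]$. Let the components of $x^0$ and $s^0$ be independent and uniform on $(0,1)$, and set $b:=Ax^0$ and $c:=s^0$. Then, with probability at least $1-n^{-1/2000}$, the bound*

$$(x^k)^\top s^k\ge\big(1-n^{-1/40}\big)\,(x^0)^\top s^0\quad\text{for all }k\ge0$$

*holds simultaneously for all runs from $w^0$ that use the directions* (2.3) *and in which each $\sigma^k$ either lies in $[n^{-1/100},1]$ or is given by Mehrotra's rule.*

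The matrix need not be random or dense. For instance, $A=(\mathrm{Id}\ \ \mathrm{Id})$ has all scores equal to $1/2$. A Gaussian matrix with $m/n$ tending to a limit in $(0,1)$ also qualifies with probability tending to one, since its scores are Beta variables that concentrate exponentially at $m/n$.

**Proof.** Put

$$\Lambda:=n^{1/1000},\qquad \delta:=\Lambda^{47}/\sqrt n,\qquad \tau:=\Lambda/\sqrt n,\qquad R:=\Lambda^{95}.$$

We shall apply Lemma 3.4 with

$$I:=\{j:x_j^0s_j^0\le\delta^2\},\quad \varepsilon:=\Lambda^{-5},\quad K:=\Lambda^{20},\quad t_-:=\Lambda^{-17},\quad t_+:=2,$$

so that $\beta=n^{-1/40}/100$. Throughout, $n$ is large and implied constants depend only on $\kappa$. An event is *likely* if it fails with probability $O(\Lambda^{-1}\log^3n)$. We intersect a bounded number of likely events.

*Step 1: the small pairs are nearly decoupled.* We have

$$\pi:=\Pr(j\in I)=\delta^2(1+\log\delta^{-2}),\qquad\text{so}\qquad n\pi\le R\Lambda^{-1}\log n.$$

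Form $\hat w$ from $w^0$ by replacing each pair indexed by $I$ with an independent uniform point of $\{(x,s)\in(0,1)^2:xs>\delta^2\}$. The pairs of $\hat w$ are independent and uniform on that set. Moreover, $\hat w$ is independent of $(I,x_I^0,s_I^0)$. Direct integration gives

$$\mathbb E(\hat s_j/\hat x_j)^{\pm1}\le\log n,\qquad \mathbb E(\hat x_j\hat s_j)^{-1}\le\log^2n.$$

Let $Q$ be the orthogonal projection onto $(\hat s/\hat x)^{1/2}L$. Put $g_j:=1/Q_{jj}-1$ and $h_j:=g_j\hat s_j/\hat x_j$. The shortest vector in the range of $Q$ with $j$th component one has squared length $1/Q_{jj}$. Using this for $Q$ and for $\mathrm{Id}-Q$, we get

$$h_j=\min_{p\in L,\ p_j=1}\ \sum_{l\ne j}\frac{\hat s_l}{\hat x_l}p_l^2,\qquad \frac1{h_j}=\min_{q\in L^\perp,\ q_j=1}\ \sum_{l\ne j}\frac{\hat x_l}{\hat s_l}q_l^2.\tag{3.7}$$

The hypothesis on $A$ provides nonrandom admissible $p$ and $q$ of squared length at most $1/\kappa$. Hence $\mathbb Eh_j^{\pm1}=O(\log n)$. Since $h_j$ is independent of $(\hat x_j,\hat s_j)$, also $\mathbb Eg_j^{\pm1}=O(\log^2n)$.

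Now use Markov's inequality, the independence of $I$ and $\hat w$, and $\sum_{j,l}Q_{jl}^2\le n$. They show that the following are likely, for both vectors $z=(\hat x\hat s)^{\pm1/2}$:

$$\sum_{j\in I}\big(1+g_j+g_j^{-1}+h_j+h_j^{-1}\big)\le R,\qquad \sum_{j,l\in I,\ j\ne l}Q_{jl}^2\le\frac{R^2}{n},\qquad \|z_I\|^2+\|(Qz)_I\|^2\le R.\tag{3.8}$$

Let $G:=\operatorname{diag}(g_I)$. The diagonal part of $Q_{II}$ is $(\mathrm{Id}+G)^{-1}$, and the remainder has norm at most $R/\sqrt n$. So $Q_{II}$ is invertible, which shows that $\{p_I:p\in L\}=\mathbb R^I$. Moreover,

$$\|Q_{II}^{-1}\|\le2R,\qquad \|Q_{II}^{-1}-\mathrm{Id}-G\|\le2R^3/\sqrt n.$$

For use in Lemma 3.4, scale each pair indexed by $I$ to $(\sqrt{h_j}\,x_j,\ s_j/\sqrt{h_j})$. The shortest vector in the range of $Q$ whose $I$-part is $u$ has $J$-part $Q_{JI}Q_{II}^{-1}u$ and squared length $u^\top Q_{II}^{-1}u$. Thus, after scaling,

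$$B^0=Q_{JI}Q_{II}^{-1}G^{-1/2},\qquad H^0=G^{-1/2}(Q_{II}^{-1}-\mathrm{Id})G^{-1/2}.$$

Since $Q_{IJ}z_J=(Qz)_I-Q_{II}z_I$ and $z_J=(v^0)^{\pm1}$, we conclude that

$$\|H^0-\mathrm{Id}\|\le2R^4/\sqrt n=2\Lambda^{-120},\qquad \|(B^0)^\top(v^0)^{\pm1}\|\le4R^2.\tag{3.9}$$

In particular, (T1) holds.

*Step 2: there is a clear smallest pair.* In terms of the unscaled variables, $\rho_j^0=\sqrt{h_j}\,x_j^0+s_j^0/\sqrt{h_j}$ for $j\in I$. Set $\rho_j^0:=\infty$ for $j\notin I$. Given $\hat w$, these $n$ variables are independent.

The triangle $\{x,s>0:\sqrt h\,x+s/\sqrt h\le a\}$ has area $a^2/2$ for every $h>0$. Consequently

$$\Pr(a\le\rho_j^0\le a'\mid\hat w)\le(a'^2-a^2)/2\qquad(0\le a\le a'<\infty).\tag{3.10}$$

If $h_j\in[1/\Lambda,\Lambda]$, the triangle with $a=\tau$ lies in the unit square and in $\{xs\le\delta^2\}$. In that case $\Pr(\rho_j^0\le\tau\mid\hat w)=\tau^2/2$. By Markov's inequality, it is likely that at least $n/2$ indices have $h_j\in[1/\Lambda,\Lambda]$. The conditional probability that all $\rho_j^0$ exceed $\tau$ is then at most $\exp(-\Lambda^2/4)$.

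By (3.10), the probability that some $j\ne l$ satisfy $\rho_j^0\le\tau$ and $\rho_j^0\le\rho_l^0\le(1+20\varepsilon)\rho_j^0$ is $O(n^2\tau^4\varepsilon)=O(1/\Lambda)$.

Let $i$ minimize $\rho_j^0$. We have shown it likely that $\rho_*\le\tau$ and that the first part of (T2) holds.

*Step 3: the other hypotheses.* With probability at least $1-2/n$, all unscaled components of $w^0$ exceed $n^{-2}$. Markov's inequality on that event, together with Chebyshev's inequality, shows it likely that

$$\sum_{j=1}^n(x_j^0s_j^0)^{-1}\le\Lambda^2n,\qquad (x^0)^\top s^0\ge n/5.$$

The remaining hypotheses now follow.

- Since $(\rho_j^0)^2\ge4x_j^0s_j^0$, we have $\|\rho_*/\rho_I^0\|^2\le\tau^2\Lambda^2n=\Lambda^4$. This completes (T2).
- By (3.8), $\rho_j^0\le2\sqrt R$ on $I$. So the left side of (T3) is at most $\delta^2+4\tau\sqrt R+4\tau^2\le\Lambda^{-22}=\varepsilon t_-$.
- We have $v_j^0>\delta$ and $1000K^2\tau\le\varepsilon\delta$, which give (T4).
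- We have $\Gamma\le3\Lambda\sqrt n$ and, by (3.9), $\Gamma_B\le12R^2$. So $\rho_*\Gamma\le3\Lambda^2\le Kt_-$ and $5\rho_*\Gamma_B\le60\Lambda^{-309}\le\varepsilon t_-$. This is (T5).

On $\mathcal T$, the indices in $I$ contribute at most $|I|\le R=o(\beta n)$ to the gap. Hence

$$|x^\top s-(x^0)^\top s^0|\le3\beta\,(x^0)^\top s^0\quad\text{and}\quad \tfrac16\le\mu\le2\qquad\text{on }\mathcal T.\tag{3.11}$$

So every $\sigma\in[\Lambda^{-16},1]$ gives a target in $[t_-,t_+]$. By Lemma 3.4, runs with such centring parameters stay in $\mathcal T$, and (3.11) gives the asserted bound. This range contains $[n^{-1/100},1]$. It remains to show that Mehrotra's $\sigma$ lies in it throughout $\mathcal T$.

*Step 4: Mehrotra's rule.* We first work at $w^0$, in the unscaled variables. Fix $j$, and use (3.2) with $\{j\}$ in place of $I$ and $r=-x^0s^0$. It gives $ds_j^a=h\,dx_j^a-f$, where $h$ and $f$ depend only on the other $n-1$ pairs. Combining this with the $j$th equation of (2.1), we obtain

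$$|dx_j^ads_j^a|=\frac{h\;x_j^0\,s_j^0\,|s_j^0-f|\,|x_j^0+f/h|}{(s_j^0+hx_j^0)^2}.\tag{3.12}$$

The number $h$ is given by (3.7) with $w^0$ in place of $\hat w$. Truncating at $n^{-2}$ as in Step 3, we get $\Pr(h\notin[1/\Lambda,\Lambda])=O(\Lambda^{-1}\log n)$. Given the other pairs, each of the last four factors in the numerator of (3.12) is below $1/\Lambda$ with probability at most $2/\Lambda$.

Outside these events, $j\in J$ and (3.12) is at least $\Lambda^{-4}h/(1+h)^2\ge\Lambda^{-5}/4$. By Markov's inequality, it is likely that this happens for at least $n/2$ indices. Then

$$\|dx_J^a\,ds_J^a\|_1\ge n\Lambda^{-5}/8\qquad\text{at }w^0.\tag{3.13}$$

Now return to the set $I$ and the scaled variables, and take any $w\in\mathcal T$. For $r=-xs$ we have $\tilde r=-v$ and $|r_j/\rho_j|\le\sqrt{x_js_j}\le1$ on $I$. Relations (A.1) and (A.4) of the Appendix, together with (3.9), give

$$\|dx_I^a\|\le2\sqrt{|I|}+2\|B^\top v\|=O(R^2+\beta\sqrt n)=O(\beta\sqrt n).$$

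By (3.2) and (A.1), the corresponding $\xi$ and $\zeta$ are within $O(\beta\sqrt n)$ of the fixed vectors $-P^0v^0$ and $-(\mathrm{Id}-P^0)v^0$. These have length at most $\sqrt n$. By the Cauchy–Schwarz inequality, $dx_J^ads_J^a=\xi\zeta$ therefore varies over $\mathcal T$ by $O(\beta n)$ in the $1$-norm.

Now (2.6) and (3.13) give $\mu^a\ge\Lambda^{-5}/20$ on $\mathcal T$. Since $\mu\le2$ there, $\sigma\ge(\Lambda^{-5}/40)^3\ge\Lambda^{-16}$. □

**Remark** The exponents were chosen for ease of proof, and the resulting $n_0$ is enormous. Theorem 3.6 is an asymptotic statement and gives no estimate of the failure rate at practical sizes. ◇

## 4 Conclusions

### 4.1 Damping the corrector

The failure in [2] is not a peculiarity of (1.1). Once repeated constraints are merged, either the problem is trivial or some index defines a facet of both feasible sets, and that index produces a trap. The only problems that Theorem 3.1 leaves undecided have both a straight central path and repeated constraints.

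Multiplying the PDC corrector by a weight $\phi\in[\phi_-,1]$, with $\phi_->0$ fixed, does not remove the traps. It replaces $C(r)$ by $r^N-\phi\,dx\,ds$. The proof of Lemma 3.4(b) then holds with $\phi M^2$ in place of $M^2$, provided that $4\rho_*^2\le\varepsilon\phi_-t_-$. This condition holds near a double zero, and in Theorem 3.6 it holds even for $\phi_-=n^{-0.9}$. So a weighting rule that guarantees convergence from all starting points must allow arbitrarily small weights. The methods of [3, 12], which multiply the corrector by the square of the stepsize, allow this.

### 4.2 The position of the MPC algorithm

The proof of Lemma 3.5 shows how Mehrotra's single corrector differs from all the directions (2.3) and (2.4). Near a double zero, and for targets in a fixed interval $[t_-,t_+]$, its right-hand side $C(-xs)$ is dominated with a *positive* $i$th component. By (A.5), the MPC direction therefore increases both $x_i$ and $s_i$. This is consistent with its recovery on (1.1), observed in [2].

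A second correction reverses the sign, and no later correction restores it. Hence a method that repeats the correction cannot rely on its linesearch alone, on any problem covered by Theorem 3.1 or 3.2. Our results do not apply to implementations that can reject a correction, as in [5, 6], and they make no assertion about well-centred starting points.

## A Appendix

We assume the hypotheses of Lemma 3.4, and fix $w\in\mathcal T$ and $t\in[t_-,t_+]$. Note that $\beta\le10^{-4}$. Three groups of estimates prepare the proof.

**The indices in $J$.** We have $|v_j/v_j^0-1|\le\beta$. Also $W^{1/2}=\Theta(W^0)^{1/2}$, where $\Theta$ is diagonal and $\|\Theta^{\pm1}-\mathrm{Id}\|\le1.01\beta$. Since $L_u=\Theta L_u^0$, both $(\mathrm{Id}-P)P^0$ and $(\mathrm{Id}-P^0)P$ have norm at most $1.01\beta$, and $B=(\mathrm{Id}-P)\Theta B^0$. Thus

$$P-P^0=P(\mathrm{Id}-P^0)-(\mathrm{Id}-P)P^0,$$

$$B-B^0=(\mathrm{Id}-P)(\Theta-\mathrm{Id})B^0+(P^0-P)B^0.$$

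With (T1), these identities give

$$\|P-P^0\|\le2.02\beta,\quad \|B-B^0\|\le3.1\beta,\quad \|B\|\le1.001,\quad \|H-\mathrm{Id}\|\le8\beta.\tag{A.1}$$

The vector $\tilde r^N=t\omega_J/v-v$ differs from $t\omega_J/v^0-v^0$ by at most $1.01\beta\Gamma$. By (A.1) and (T5),

$$\|\tilde r^N\|\le\frac{1.01Kt}{\rho_*},\qquad \|B^\top\tilde r^N\|\le\Gamma_B+5\beta\Gamma\le\frac{\varepsilon t}{4\rho_*}.\tag{A.2}$$

**The indices in $I$.** By (3.3), $\rho_i\le\rho_*$. For $j\in I\setminus\{i\}$, (3.3) and (T2) give

$$\rho_j\ \ge\ \rho_j^0-(1+3\varepsilon)(\rho_*-\rho_i)\ \ge\ \rho_i+\tfrac12(\rho_j^0-\rho_*).$$

Hence $\rho_j/\rho_i\ge\frac12(1+\rho_j^0/\rho_*)$ for all $j\in I$. Also $x_js_j\le\varepsilon t$ on $I$, by (T3). Therefore

$$\rho_j\ge(1+10\varepsilon)\rho_i\ \ (j\in I\setminus\{i\}),\qquad \|\rho_i/\rho_I\|\le2K,\qquad (1-\varepsilon)t\le r_j^N\le t\ \ (j\in I).\tag{A.3}$$

**The direction $D(r)$.** For any $r$, put $\Delta:=ds_I-dx_I$. By (2.1) and (3.2),

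$$dx_I=\frac{r_I}{\rho_I}-\frac{x_I}{\rho_I}\Delta,\qquad ds_I=\frac{r_I}{\rho_I}+\frac{s_I}{\rho_I}\Delta,\qquad \Delta=(H-\mathrm{Id})\,dx_I-B^\top\tilde r.\tag{A.4}$$

Now let $r$ be dominated. By (3.4) and (A.3), $\|r_I/\rho_I\|_\infty\le|M|$ and $\|r_I/\rho_I\|\le2.2K|M|$. Then (A.1) and (A.4) give

$$\|\Delta\|\le8\beta\,(2.2K|M|+\|\Delta\|)+\tfrac12\varepsilon|M|,$$

so $\|\Delta\|\le\varepsilon|M|$. It follows that

$$|dx_i-M|,\ |ds_i-M|\le\varepsilon|M|,\qquad \|dx_I\|_\infty,\ \|ds_I\|_\infty\le(1+\varepsilon)|M|.\tag{A.5}$$

Moreover $\|dx_I\|\le2.21K|M|$, so (3.2) gives

$$\|\xi\|,\ \|\zeta\|\le5K|M|.\tag{A.6}$$

**Proof of Lemma 3.4.** (a) For $r=r^N$, (A.3) gives $M\ge0.99t/\rho_*$ and $\|r_I\|_\infty\le t\le(1+10\varepsilon)r_i$. The last two conditions of (3.4) follow from (A.2).

(b) Let $r$ be dominated, and put $r':=C(r)$ and $M':=r_i'/\rho_i$. By (T3), $4\rho_*^2\le\varepsilon t$. Hence

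$$M^2\ge0.81\,t^2/\rho_*^2\ge t/\varepsilon.$$

From (A.3) and (A.5) we obtain

$$r_i'\le t-(1-\varepsilon)^2M^2\le-(1-3\varepsilon)M^2,$$

$$\|r_I'\|_\infty\le t+(1+\varepsilon)^2M^2\le(1+4\varepsilon)M^2.$$

Thus $r_i'<0$ and $\|r_I'\|_\infty\le(1+10\varepsilon)|r_i'|$. Also

$$|M'|\ge0.97M^2/\rho_*\ge t/\rho_*.$$

Next, $\tilde r'=\tilde r^N-\xi\zeta/v$. By (A.6) and (T4),

$$\|\xi\zeta/v\|\le\frac{25K^2M^2}{(1-\beta)\min_jv_j^0}\le\frac{0.026\,\varepsilon M^2}{\rho_*}\le0.03\,\varepsilon|M'|.$$

Together with (A.1) and (A.2), this gives $\|\tilde r'\|\le2K|M'|$ and $\|B^\top\tilde r'\|\le\varepsilon|M'|/2$. So $r'$ is dominated.

(c) Here $M<0$, so (A.5) gives $dx_i\le-(1-\varepsilon)|M|<0$ and

$$|dx_j|\le(1+3\varepsilon)(-dx_i)\qquad(j\in I).$$

For $j\in J$, (A.6) and (T4) give

$$\frac{|dx_j|}{x_j^0}=\frac{x_j}{x_j^0}\,\frac{|\xi_j|}{v_j}\le\frac{6K\,(-dx_i)}{v_j^0}\le\beta\,\frac{-dx_i}{\rho_*}.$$

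Hence a step $\theta_p\ge0$ along $dx$ increases the left side of each inequality in (3.3) by no more than it increases the right side. The same estimates hold for $ds$, with $\zeta$ in place of $\xi$, and apply to any $\theta_d\ge0$. The new point satisfies the linear constraints, so it lies in $\mathcal T$ whenever it is positive. □
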